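# How the Discretization Error of Chebyshev Approximation Depends on the Degree

Claude

*Autonomous unpublished manuscript*

**1.** Let $n\ge3$ be an integer and $r=n+1$. We write $P_n$ for the real polynomials of degree at most $n$, and $\|\cdot\|$ for the maximum norm on $[-1,1]$. Let $f\notin P_n$ be a real function with a continuous $r$th derivative on $[-1,1]$. Let $p\in P_n$ be its polynomial of best approximation, and $\rho=\|f-p\|$. By a classical inequality of Bernstein, the number
$$\kappa=\kappa(f)=\frac{\|f^{(r)}\|}{2^n\,r!\,\rho}$$
is at least 1, and it equals 1 for $f=x^r$.

Let $C\subset[-1,1]$ be a finite set of at least $n+2$ points, and let $q\in P_n$ be the best approximation to $f$ on $C$. The *mesh* of $C$ is the least number $d$ such that every $\theta\in[0,\pi]$ is within $d$ of $\arccos x$ for some $x\in C$. The *strong unicity constant* $S(f)$, which is finite by [3], is the least number such that
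$$\|s\|\le S(f)\{\|f-p-s\|-\rho\}\qquad(s\in P_n).$$

**2.** De la Vallée Poussin [2] showed that $q$ can be brought arbitrarily close to $p$. Shisha [1] said explicitly how fine $C$ should be, using an upper bound for $\|f^{(r)}\|$ and a lower bound for $\rho$. His formulas contain the $n$th power of the quotient of these bounds, and they call for more than exponentially many points even when $f=x^r$.

For fixed $f$ and $n$, convergence quadratic in the mesh was later established under suitable conditions [4], [5]. General a priori bounds for $S(f)$, in terms of a modulus of continuity, are given in [6], [7]; they too have exponents that grow with $n$. Precise orders in $n$ have been found for special functions. Thus $S(x^r)=2n+1$ [8], and other particular families are treated in [9], [10]; see the survey [11].

**3.** We ask whether Shisha's data, that is, a bound for $\kappa$, control $\|p-q\|$ with exponents *independent of the degree*. Theorem 1 shows that they do, for meshes $d\le1/(n\log^2n)$: the fourth power of $\kappa$ suffices. The same power bounds $S(f)$.

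Theorem 2 shows that the exponent 4 is best possible, and that for large $n$ the worst case deteriorates in jumps, which we locate. The first occurs at $\kappa\sim\sqrt{\pi n}$. There the worst value of $S(f)$ passes from order $n$ to order $n^3$, and that of $\|p-q\|/(\rho d^2)$ from $n^2\log n$ to $n^3$.

Three known devices enter the proofs:

- the use of conjugate functions to locate zeros, as in Ganelius [12];
- following the piecewise linear discrete best approximation along a segment, compare [8], [13];
- the application of Borsuk's theorem familiar from Tikhomirov's theory of widths [14].

Below, $c$ denotes positive constants, not always the same, and $X\asymp Y$ means that $X/Y$ lies between two such constants.

**4. Theorem 1.** *There is an absolute constant $c$ such that, for all $n$ and $f$ as in §1,*
$$S(f)\le c\,n\kappa^4,$$
*and, for every $C$ of mesh $d\le 1/(n\log^2n)$,*
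$$\|p-q\|\le c\,(n^2\log n+n\kappa^4)\,\rho\,d^2 .$$

**Remark 1.** Suppose $\|f^{(r)}\|\le M$ and $\rho\ge\rho_1>0$, and put $K=M/(2^nr!\rho_1)$. The set $\{\cos(j\pi/N):0\le j\le N\}$ has mesh $\pi/(2N)$. It therefore gives $\|p-q\|\le\eta\rho$ as soon as
$$N\ge c\,\bigl\{n\log^2n+\eta^{-1/2}\bigl(n\sqrt{\log n}+\sqrt n\,K^2\bigr)\bigr\}.$$
We do not evaluate the absolute constant.

**5.** The proof of Theorem 1 rests on four lemmas. The first shows that $f$ is nearly a polynomial of degree not much above $n$.

Let $T_j$ be the Chebyshev polynomials, and $\omega$ the probability measure on $[-1,1]$ proportional to $(1-x^2)^{r-1/2}dx$. For $l\ge0$ put
$$\tau_l=\frac{T_{r+l}^{(r)}}{2^nr!},\qquad b_l=\binom{2r+l}{l},\qquad b_l^*=\frac{2r+2l}{2r+l}\,b_l .$$

**Lemma 1.** *Let $g=\sum a_jT_j$ have a continuous $r$th derivative, and let $G=g^{(r)}/(2^nr!)$. Then*
$$\int G\tau_l\,d\omega=b_l^*a_{r+l},\qquad |a_{r+l}|\le\|G\|\,b_l^{-1/2},\tag{1}$$
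$$\sum_{j>r+k}j^2|a_j|\le c\,n^2\|G\|\,b_{k+1}^{-1/2}\qquad(0\le k\le r).\tag{2}$$

*Proof of Lemma 1.* We have
$$[(1-x^2)^{i+1/2}T_j^{(i+1)}]'=-(j^2-i^2)(1-x^2)^{i-1/2}T_j^{(i)}.$$
So $r$ integrations by parts give
$$\int_{-1}^1 g^{(r)}T_j^{(r)}(1-x^2)^{r-1/2}dx=\frac\pi2\,a_j\prod_{i=0}^{r-1}(j^2-i^2).$$
Dividing by the case $g=T_r$, $j=r$, we get the identity in (1). In particular the $\tau_l$ are orthogonal and $\int\tau_l^2d\omega=b_l^*\ge b_l$. Schwarz's inequality completes (1).

Since $r\ge4$, for $k\le r$ and $\nu\ge1$ we have
$$\frac{b_{k+\nu+1}}{b_{k+\nu}}=1+\frac{2r}{k+\nu+1}\ge1+\frac8{\nu+5}.$$
Hence $b_{k+\nu}\ge c\nu^8b_{k+1}$. As $(r+k+\nu)^2\le9r^2\nu^2$, (2) follows. ∎

**6.** By *nodes* we mean points $x_j=\cos\theta_j$ with $0\le\theta_0<\dots<\theta_r\le\pi$. Put
$$\Omega(x)=\prod_{j=0}^r(x-x_j),\qquad \Omega_j(x)=\frac{\Omega(x)}{x-x_j},\qquad \lambda_j=\frac1{|\Omega'(x_j)|},$$
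$$\Lambda=\Bigl\|\sum_j\lambda_j|\Omega_j|\Bigr\|,\qquad \Lambda^*=\max_i\|\Omega_i\|\sum_j\lambda_j .$$
Thus $\Lambda$ is the Lebesgue constant. Every $s\in P_n$ satisfies
$$s=\sum(-1)^j\lambda_js(x_j)\Omega_j,\qquad\sum(-1)^j\lambda_js(x_j)=0.\tag{3}$$
The first formula holds also for $s\in P_r$. Define
$$\Gamma_0=n,\quad L_0=n^2\log n,\qquad \Gamma_k=L_k=n^3\{e(r+k)/k\}^{2k-2}\quad(k\ge1).$$

**Lemma 2.** *Let $k$ be an integer, $0\le k\le r$, and let $m=r+k$ and $0\le\alpha\le1/4$. Suppose*
$$m(\theta_j-\theta_i)\ge(j-i-\alpha)\pi\qquad(i<j).\tag{4}$$
*Then*
$$n^2\Lambda\le cL_k,\qquad\Lambda^*\le c\Gamma_k,\tag{5}$$
*where $c$ depends only on an upper bound for $\alpha\log n$.*

*Proof of Lemma 2.* Let $h=\pi/m$ and $u_j=\theta_j/h-j$. Then $u_0\ge0$, $u_r\le k$, and $u_j\ge u_i-\alpha$ for $i<j$. So the numbers $k_j=\min(k,\max_{i\le j}u_i)$ and $t_j=(j+k_j)h$ satisfy
$$0\le k_0\le\dots\le k_r\le k,\qquad|\theta_j-t_j|\le\alpha h.\tag{6}$$
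Any $k_j$ satisfying (6) will serve in what follows.

The intervals $J_j$ of length $h$ centered at the $t_j$ do not overlap, and they lie in $J=[-h/2,\pi+h/2]$. The rest of $J$ is a set $U$ of measure $kh$. For $x=\cos\theta$, $0\le\theta\le\pi$, put
$$\delta=h(h+\sin\theta),\qquad\Delta_i=\max(|x-x_i|,\delta),\qquad V(\theta)=\frac1h\int_U\log|2(x-\cos t)|\,dt.$$
For $0\le t\le\pi$,
$$|x-\cos t|=2\left|\sin\tfrac{t-\theta}2\,\sin\tfrac{t+\theta}2\right|\asymp|t-\theta|\,(|t-\theta|+\sin\theta).\tag{7}$$
This is at least $c\delta\min(1,|t-\theta|^2/h^2)$. Reflecting the two ends of $J$ into $[0,\pi]$, we deduce that every $E\subset J$ of measure $h$ satisfies
$$\int_E\log\Bigl(1+\frac{\delta}{|x-\cos t|}\Bigr)dt\le ch.\tag{8}$$

(a) We first estimate $\prod\Delta_i$. With $v_i=|\theta-t_i|/h$ we claim that
$$\Bigl|\log\Delta_i-\frac1h\int_{J_i}\log|x-\cos t|\,dt\Bigr|\le\frac{c\alpha}{1+v_i}+\frac c{(1+v_i)^2}.$$
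If $v_i$ exceeds a suitable absolute constant, then $\Delta_i=|x-x_i|$. By the factorization in (7), the first two derivatives of the integrand on $J_i$ are $O((v_ih)^{-1})$ and $O((v_ih)^{-2})$, and the claim follows. For the other $i$, both terms on the left are $\log\delta+O(1)$, by (7) and (8).

The $t_i$ are at least $h$ apart, so these errors add up to $O(1+\alpha\log n)$. Next, $\int_0^\pi\log|2(x-\cos t)|dt=0$. The integrals over the two ends of $J$, divided by $h$, are $\log(h+\theta)+O(1)$ and $\log(h+\pi-\theta)+O(1)$. Consequently
$$\prod_{i=0}^r\Delta_i\asymp2^{-r}h^{-1}\delta\,e^{-V(\theta)},\qquad\lambda_j\asymp2^rh\,e^{V(\theta_j)}.\tag{9}$$
The second relation comes from the first at $\theta=\theta_j$, where $\Delta_j=\delta$ and $|x_j-x_i|\ge c|i-j|\delta$. From (9),
$$\lambda_j|\Omega_i(x)|\le c\,\frac{\delta}{\Delta_i}\,e^{V(\theta_j)-V(\theta)}.\tag{10}$$
If $k=0$, then $V=0$. Since $\delta/\Delta_i\le c/(1+v_i)$, (5) follows in this case.

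(b) Let $k\ge1$. We must estimate
$$V(\theta_j)-V(\theta)=\frac1h\int_U\log\left|\frac{x_j-\cos t}{x-\cos t}\right|dt.$$
Choose $U_1\subset U$ of measure $h$ containing $U\setminus[0,\pi]$, and let $U_2=U\setminus U_1$.

On $U_1$ we bound the quotient by $(\Delta_j/\delta)(1+\delta/|x-\cos t|)$. By (8), $U_1$ contributes at most $\log(\Delta_j/\delta)+c$.

On $U_2$ we bound it by $|\sin\frac{t-\theta}2\sin\frac{t+\theta}2|^{-1}$. The set $U_2\cup(-U_2)\subset[-\pi,\pi]$ has measure $2(k-1)h$. So $U_2$ contributes at most
$$-\frac1h\int_{U_2\cup(-U_2)}\log\left|\sin\tfrac{t-\theta}2\right|dt\le\frac2h\int_0^{(k-1)h}\log\frac\pi t\,dt=(2k-2)\log\frac{em}{k-1},$$
which is to be read as 0 if $k=1$.

Hence (10) gives $\lambda_j|\Omega_i(x)|\le c(\Delta_j/\Delta_i)(em/k)^{2k-2}$. The factor $\Delta_j/\Delta_i$ is 1 for $i=j$ and is always at most $cn^2$. This proves (5). ∎

**7.** The next lemma provides (4) for points where a polynomial nearly equioscillates. Part (b) says that a leading coefficient which falls short of its maximum is worth a whole unit of degree. This is the source of the jumps.

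**Lemma 3.** *Let $0\le k\le r$, $m=r+k$ and $1/n\le\beta\le1$. Let $P\in P_m$ satisfy $\|P\|\le1+\beta^2$, and $(-1)^jP(x_j)\ge1$ at the nodes.*

*(a) For $i<j$ we have $m(\theta_j-\theta_i)\ge(j-i)\pi-c\beta\log n$, with $c$ absolute.*

*(b) Suppose also that $0<\varepsilon\le1$, $n\ge n_0(\varepsilon)$, $1\le k\le2\sqrt n$, and that the coefficient $a$ of $T_m$ in $P$ satisfies $|a|\le e^{-\varepsilon k}$. Then there is an odd function $B$ of period $2\pi$, with $|B'|\le c(\varepsilon)$, such that for $i<j$*
$$(m-1)(\theta_j-\theta_i)+B(\theta_j)-B(\theta_i)\ge(j-i)\pi-c\beta\log n.$$

*Proof of Lemma 3.* We may assume $a\ne0$. Otherwise (a), applied with the true degree of $P$ (which is at least $r$), gives both assertions with $B=0$.

For $0\le\varphi\le\pi$, write each root of $P-\cos\varphi$ as $(w+1/w)/2$ with $0<|w|\le1$, taking $\operatorname{Im}w\ge0$ if $|w|=1$. Let $\sigma$ be the average over $\varphi$ of the counting measure of these $m$ numbers $w$. For $0<\varphi<\pi$ there is a root between any two consecutive nodes. Hence each arc $\{e^{it}:\theta_l<t<\theta_{l+1}\}$ has $\sigma$-measure at least 1, and the disc $|w|<1$ has measure at most $k$.

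For $0<|z|\le1$ and $x=(z+1/z)/2$ let
$$u(z)=\frac1\pi\int_0^\pi\log|2P(x)-2\cos\varphi|\,d\varphi=\log\bigl|P(x)+\sqrt{P(x)^2-1}\bigr|.$$
Here $u\ge0$, with equality exactly when $P(x)\in[-1,1]$. Factoring the polynomial, we get
$$u(z)=\log|a|+\int\log\frac{|z-w|\,|1-zw|}{|zw|}\,d\sigma(w).$$
Consider the following function, analytic in $|z|<1$ and real at 0:
$$F(z)=\log|a|+\int\{-\log|w|+\log(1-zw)+\log(1-z\bar w)\}\,d\sigma(w).$$
By Fubini's theorem, $\operatorname{Re}F$ is the Poisson integral of $u(e^{i\theta})$. Thus $\operatorname{Re}F\ge0$. Moreover
$$u(z)=m\log\frac1{|z|}+\operatorname{Re}F(z)-\int_{|w|<1}\log\left|\frac{1-z\bar w}{z-w}\right|d\sigma(w).\tag{11}$$

(a) On the unit circle $u=\operatorname{arccosh}\max(1,|P|)\le\sqrt2\,\beta$. By Bernstein's inequality, its modulus of continuity there is at most $c\sqrt{mt}$. The integral formula for the conjugate function therefore gives, throughout the disc,
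$$|\operatorname{Im}F|\le c\int_0^\pi\min(\beta,\sqrt{mt})\,\frac{dt}t\le c\beta\log n.$$

For $|w|<1$ put $\psi_w(\theta)=\theta-\arg(1-e^{i\theta}w)-\arg(1-e^{i\theta}\bar w)$. Then
$$\psi_w'(\theta)=\frac{1-|w|^2}2\left(\frac1{|1-e^{i\theta}w|^2}+\frac1{|1-e^{i\theta}\bar w|^2}\right)>0.$$
For $0<R<1$ we have $\int\psi_{Rw}(\theta)\,d\sigma(w)=m\theta-\operatorname{Im}F(Re^{i\theta})$. Take the increment from $\theta_i$ to $\theta_j$ and let $R\to1$. If $w=e^{it}$ with $\theta_i<t<\theta_j$, the increment of $\psi_{Rw}$ tends to $\pi$. Fatou's lemma gives
$$(j-i)\pi+\int_{|w|<1}\{\psi_w(\theta_j)-\psi_w(\theta_i)\}\,d\sigma(w)\le m(\theta_j-\theta_i)+c\beta\log n.\tag{12}$$
This proves (a).

(b) Since $F(0)\ge0$, we have $\int\log(1/|w|)\,d\sigma\ge\varepsilon k$. So for some $\varphi$ one of the $w$ has $|w|\le e^{-\varepsilon}$.

On $|z|=R$ the integral in (11) is at most $\int_{|w|<1}\log(2/|R-|w||)\,d\sigma$. The mean of this over $e^{-\varepsilon/2}\le R\le e^{-\varepsilon/4}$ is at most $c(\varepsilon)k$. Hence for large $n$ there is an $R$ in this range with
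$$u(z)\ge m\varepsilon/4-c(\varepsilon)k>0\qquad(|z|=R).$$

Thus none of the polynomials $z^m(P(x)-\cos\varphi)$ vanishes on $|z|=R$. The number $\nu$ of their zeros in $|z|<R$ is therefore independent of $\varphi$, and $\nu\ge1$. So $\sigma\{|w|<R\}=\nu$, and by (12) the function
$$B(\theta)=\theta-\frac1\nu\int_{|w|<R}\psi_w(\theta)\,d\sigma(w)$$
has the required properties. ∎

**8. Lemma 4.** *Let $0<\varepsilon\le1$ and $n\ge n_0(\varepsilon)$. Let $f=\sum a_jT_j$ be as in §1. Suppose that an integer $k\ge0$ satisfies one of the conditions*

*(i) $k\le r$ and $b_{k+1}\ge n\kappa^2$;*

*(ii) $k\le\sqrt n$, $b_{k+2}\ge\sqrt n\,\kappa^2$ and $|a_{r+k+1}|\le e^{-\varepsilon(k+1)}\rho$.*

*Then $S(f)\le c\Gamma_k$, and $\|p-q\|\le cL_k\rho d^2$ whenever $d\le1/(n\log^2n)$. Here $c$ depends only on $\varepsilon$.*

*Proof of Lemma 4.* Let $g\in f+P_n$, so that $\|g\|\ge\rho$. Let $P$ be the partial sum of its Chebyshev series of degree $r+k$ in case (i), and of degree $r+k+1$ in case (ii). By (2), the omitted terms satisfy $\sum j^2|a_j|\le cn^{7/4}\|g\|$. Hence $\|g-P\|\le cn^{-1/4}\|g\|$, and by Bernstein's inequality the second derivative of $g(\cos\theta)$ is at most $cn^2\|g\|$ in modulus. Taylor's formula at a maximum point of $|g(\cos\theta)|$ gives
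$$\max_C|g|\ge(1-\gamma)\|g\|,\tag{13}$$
where $\gamma=c_1n^2d^2\le c_1\log^{-4}n$ and $c_1$ is absolute.

(a) Call a set of nodes *admissible* if some $g\in f+P_n$ alternates in sign on it, with $|g(x_j)|\ge(1-3c_1\log^{-4}n)\|g\|$. We show that admissible nodes satisfy (5).

Lemma 3 applies to $\pm P/\min_j|P(x_j)|$ with $\beta=c\log^{-2}n$. In case (i) it gives (4) with $\alpha=O(1/\log n)$, and Lemma 2 applies.

In case (ii) use Lemma 3(b) with $k+1$ and $\varepsilon/2$, and put $\chi(\theta)=\theta+B(\theta)/(r+k)$. For large $n$ this is an increasing map of $[0,\pi]$ onto itself, and the angles $\chi(\theta_j)$ satisfy (4) with $\alpha=O(1/\log n)$. Since $B$ is odd, periodic and Lipschitz, $|B(\theta)\pm B(t)|\le c|\sin\frac{\theta\pm t}2|$. By the factorization in (7),
$$\cos\chi(\theta)-\cos\chi(t)=\{1+O(1/n)\}(\cos\theta-\cos t).$$
Each $\lambda_j|\Omega_i(\cos\theta)|$ is a quotient of two products of $r$ such differences. It therefore changes by a bounded factor when $\chi$ is applied to $\theta$ and to all the nodes. So (5) holds again.

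(b) Take as nodes a set $X$ of $n+2$ alternation points of $f-p$, say with $(f-p)(x_j)=(-1)^j\rho$. If $s\in P_n$ and $\|f-p-s\|=\rho+\eta$, then $(-1)^js(x_j)\ge-\eta$. Hence $|s(x_j)|\le(-1)^js(x_j)+2\eta$. By (3), $\sum\lambda_j|s(x_j)|\le2\eta\sum\lambda_j$, and so
$$S(f)\le2\Lambda^*.\tag{14}$$
This holds for every $f$. As $X$ is admissible, $S(f)\le c\Gamma_k$.

(c) Let $\rho_C=\max_C|f-q|$. Truncate $f-q$ at the levels $\pm\rho_C$, and let $v$ be $f-q$ minus this truncation. Then $v=0$ on $C$. By (13), $\rho_C>0$ and $\|v\|\le2\gamma\rho_C$.

For $0\le t\le1$ let $q_t\in P_n$ be the best approximation to $f-tv$ on the finite set $C\cup X$, and let $\rho(t)\ge\rho_C$ be its error there. Then $q_0=p$, $q_1=q$, and $q_t$ is continuous in $t$.

Let $Z$ be a set of $n+2$ alternation points of $f-tv-q_t$, and put $g=f-q_t$. By (13), $\rho(t)\ge\max_C|g|\ge(1-\gamma)\|g\|$. On $Z$ the function $g$ alternates in sign, and
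$$|g|\ge(1-2\gamma)\rho(t)\ge(1-3\gamma)\|g\|.$$
So $Z$ is admissible.

Best approximation from $P_n$ on the $n+2$ points of $Z$ is a linear operator $A_Z$. Since $|A_Zv|\le2\|v\|$ on $Z$, we have $\|A_Zv\|\le2\Lambda\|v\|$, with $\Lambda$ the Lebesgue constant of $Z$. Now $q_t=A_Zf-tA_Zv$, and there are only finitely many $Z$. Hence $q_t$ is piecewise linear in $t$, with slopes of norm at most $cn^{-2}L_k\gamma\rho$. Therefore $\|p-q\|\le cL_k\rho d^2$. ∎

**9. Proof of Theorem 1.** For $1\le k\le r$,
$$(k!\,b_k)^2=\prod_{i=1}^k(2r+i)(2r+k+1-i)\ge\{2r(2r+k)\}^k\ge\{\tfrac32(r+k)^2\}^k.$$
With $k!\le e\sqrt k\,(k/e)^k$ this yields
$$\Gamma_k\le n\,k^3(2/3)^k\,b_k^2.\tag{15}$$
We use Lemma 4 with $\varepsilon=1/20$. In (a) and (b), $n$ is assumed to exceed a suitable absolute constant.

(a) Suppose $b_{k+1}\ge\kappa^2e^{(k+1)/10}$ for some $k$ with $0\le k\le\sqrt n$, and take the least such $k$. Then (ii) holds, by (1) and because $b_{k+2}/b_{k+1}\ge2r/(k+2)\ge\sqrt n$. If $k=0$, we are done. If $k\ge1$, then $b_k<\kappa^2e^{k/10}$. As $\frac23e^{1/5}<1$, (15) gives $\Gamma_k\le cn\kappa^4$.

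(b) Suppose there is no such $k$. Since $b_l\ge3^l$ for $l\le r$, the failure at $k=\lfloor\sqrt n\rfloor$ gives $\kappa^2\ge2^{\sqrt n}$. Let $k$ now be least with $b_{k+1}\ge n\kappa^2$, and suppose $k\le r$. Then (i) holds. From $b_{k+1}\le(2r+1)^{k+1}$ we get $k\ge c\sqrt n/\log n$. So (15) gives $\Gamma_k\le n^3k^3(2/3)^k\kappa^4\le c\kappa^4$.

(c) In the remaining cases, either $n$ is bounded or $n\kappa^2>b_r\ge(27/4)^r/(3r+1)$. In both, $n^24^r\le c\kappa^2$.

At the alternation points of $f-p$, the number $\rho\sum\lambda_j$ is the modulus of an $r$th divided difference of $f$. So $\sum\lambda_j\le2^n\kappa$. Also $\|\Omega_i\|\le2^r$. By (14), $S(f)\le4^r\kappa\le c\kappa^4$.

By (2) with $k=0$, the argument for (13) applies with $\gamma=cn^2\kappa d^2$. If $\gamma\le\frac12$, then $\|f-q\|\le(1+2\gamma)\rho$, and so $\|p-q\|\le2\gamma4^r\kappa\rho$. If $\gamma>\frac12$, we use the fact that $f-q$ has $r$ distinct zeros. This gives $\|f-q\|\le2^r\|f^{(r)}\|/r!=4^r\kappa\rho/2$, and hence the same bound for $\|p-q\|$. Thus
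$$\|p-q\|\le cn^24^r\kappa^2\rho d^2\le c\kappa^4\rho d^2.\qquad∎$$

**10.** Let $S_n(K)$ be the supremum of $S(f)$ over all $f$ as in §1 with $\kappa(f)\le K$. Let $D_n(K)$ be the supremum of $\|p-q\|/(\rho d^2)$ over the same $f$ and all $C$ of mesh $d\le1/(n\log^2n)$. For $k\ge1$ put
$$\mu_k=\min_{Q=y^k+\cdots}\frac1{\sqrt{2\pi}}\int_{-\infty}^\infty|Q(y)|e^{-y^2/2}dy,\qquad K_k=\frac{(2n)^{k/2}}{\mu_k},$$
the minimum being over real monic polynomials of degree $k$. In particular $\mu_1=\sqrt{2/\pi}$ and $K_1=\sqrt{\pi n}$.

**Theorem 2.** *Fix $0<\varepsilon<1$ and an integer $k\ge1$. For all sufficiently large $n$, with constants depending only on $\varepsilon$ and $k$,*
$$S_n(K)\asymp n,\quad D_n(K)\asymp n^2\log n\qquad\text{if }\ 1\le K\le(1-\varepsilon)\sqrt{\pi n},$$
$$S_n(K)\asymp D_n(K)\asymp n^{2k+1}\qquad\text{if }\ (1+\varepsilon)K_k\le K\le(1-\varepsilon)K_{k+1}.$$

*Proof.* We treat the first line as the case $k=0$.

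Put $y=x\sqrt{2r}$. Under $\omega$ the density of $y$ tends to the standard normal density and is bounded by $ce^{-y^2/4}$. Hence, on polynomials $Q$ of degree at most a fixed $l$, the norm $|Q|_n=\int|Q(y)|d\omega$ is uniformly $1+o(1)$ times the corresponding Gaussian norm. Also, the monic orthogonal polynomials $H_i(y)$ of $\omega$ converge coefficientwise.

Now $H_i$ is a multiple of $\tau_i$, whose leading coefficient in $x$ is $2^i\binom{r+i}i\sim b_i^*$. In the notation of Lemma 1, (1) therefore gives $\int GH_i\,d\omega=(1+o(1))(2n)^{i/2}a_{r+i}$. Let $Q_l$ be the coefficient of $y^l$ in $Q$. Expanding $Q$ in the $H_i$ and using $|a_j|\le2\|g\|$, we obtain, uniformly in $g$ and $Q$,
$$\int G\,Q(y)\,d\omega=(1+o(1))(2n)^{l/2}Q_l\,a_{r+l}+O\bigl(n^{(l-1)/2}|Q|_n\|g\|\bigr).\tag{16}$$

(a) *The upper bounds.* Let $\kappa\le(1-\varepsilon)K_{k+1}$. Apply (16) with $g=f-p$, $l=k+1$, and $Q$ extremal for $\mu_{k+1}$. Since $\|G\|=\kappa\rho$, we find $|a_{r+k+1}|\le(1-\varepsilon/2)\rho$ for large $n$. Also $b_{k+2}\ge cn\kappa^2$. So condition (ii) of Lemma 4 holds with $\varepsilon/(2k+2)$ in place of $\varepsilon$, and all the upper bounds follow.

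(b) *The extremal functions.* For $k=0$ take $f=T_r$ and $\theta_j=j\pi/r$.

Let $k\ge1$, $m=r+k$ and $h=\pi/m$. For $Q\in P_k$ with $|Q|_n=1$, let $g_Q$ be the $r$-fold integral in $x$, from 0, of $2^nr!\tanh(nQ(y))$. Consider the coefficients of $x^r,\dots,x^{m-1}$ in the best approximation to $g_Q$ from $P_{m-1}$. They define a continuous odd map of a $k$-sphere into $\mathbb R^k$. By the Borsuk–Ulam theorem they all vanish for some $Q$.

Let $g$ be the error of this best approximation. It has $m+1$ alternation points, and $G=\tanh(nQ(y))$. We have
$$\int GQ\,d\omega\ge1-\frac1n,\qquad|Q_k|\le\frac{1+o(1)}{\mu_k}.$$
If $P$ is the Chebyshev partial sum of $g$ of degree $m$, then (2) gives $|a_m|\le\|P\|\le\|g\|+O(n^{-(k+1)/2})$. So (16), with $l=k$, shows that
$$\kappa(g)\le1/\|g\|\le(1+o(1))K_k.$$

Now normalize $g$, and with it $P$, so that $\|g\|=1$. By (2),
$$\sum_{j>m}j^2|a_j|=O(n^{3/2}),\qquad\|g-P\|=O(n^{-1/2}).\tag{17}$$
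Apply Lemma 3(a) to all $m+1$ alternation points, with $m-1$ in place of $n$, $0$ in place of $k$, and $\beta=cn^{-1/4}$. It shows that their angles are within $\alpha h$ of $0,h,\dots,mh$, where $\alpha=O(n^{-1/4}\log n)$.

We discard the first $k$ of these angles and take the others as $\theta_0,\dots,\theta_r$. Then (4) holds, and (6) holds with every $k_j=k$. So $U$ is the interval from $-h/2$ to $(k-\frac12)h$, and
$$V(\theta)=O(1)\quad(\cos\theta\le\tfrac34),\qquad V(\theta)\le2k\log h+O(1)\quad(0\le\theta\le\theta_0).\tag{18}$$
This is trivially true for $k=0$ too.

We also need the curvature at the nodes. The number $|a_m|$ is the distance from $P$ to $P_{m-1}$, so $|a_m|\ge1-O(n^{-1/2})$. The Bernstein–Szegő inequality states that
$$\{dP(\cos\theta)/d\theta\}^2+m^2P(\cos\theta)^2\le m^2\|P\|^2.$$
Integrating it, we get $\sum_{j<m}a_j^2=O(n^{-1/2})$. Put
$$W(\theta)=\Bigl(1+\frac1{m^2}\frac{d^2}{d\theta^2}\Bigr)P(\cos\theta)=\sum_{j<m}\Bigl(1-\frac{j^2}{m^2}\Bigr)a_j\cos j\theta.$$
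As the $\theta_j$ are at least $3h/4$ apart,
$$\sum_jW(\theta_j)^2\le c\int_{-\pi}^{\pi}(nW^2+|WW'|)\,d\theta=O(\sqrt n).$$
By (17), the second derivative of $g(\cos\theta)$ at $\theta_j$ thus exceeds $n^2/2$ in modulus for all but $O(\sqrt n)$ indices $j$.

Finally put $f=(1-\zeta\Omega^2)g$. For large $n$ we may take $\zeta>0$ so small that $\zeta\Omega^2<1$, that $\kappa(f)\le(1+\varepsilon)K_k$, and that these strict inequalities for the second derivative persist.

For every $k\ge0$ we now have an $f$ with $\kappa(f)\le K$, $p=0$ and $\rho=1$, such that $|f|=1$ only at the nodes. The numbers $\gamma_j=|d^2f(\cos\theta)/d\theta^2|_{\theta=\theta_j}$ exceed $n^2/2$ with $O(\sqrt n)$ exceptions, and with none if $k=0$.

(c) *The lower bound for $S_n$.* Let $s\in P_n$ agree with $f$ at $x_1,\dots,x_r$. By (3), $s(x_0)=-f(x_0)\sum_{j\ge1}\lambda_j/\lambda_0$. Hence $\|f+ts\|=1+t+o(t)$ as $t\to0+$. By (9) and (18),
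$$S(f)\ge\|s\|\ge\sum_{j\ge1}\lambda_j/\lambda_0\ge cn^{2k+1}.$$

(d) *The lower bound for $D_n$.* Keep $n$ fixed. Let $A$ be a set of indices $j$ with $0<\theta_j<\pi$ and $\gamma_j>0$. For small $d$, choose a finite set $C$ of mesh at most $d$ whose angles

- include $\theta_j$ for $j\notin A$;
- include $\theta_j\pm d$, and no angle between these two, for $j\in A$.

By Theorem 1, $\|q\|=O(d^2)$ as $d\to0$, and hence also $\|q'\|=O(d^2)$.

The error $\rho_C$ on $C$ tends to 1. So of any $n+2$ alternation points of $f-q$ on $C$, exactly one lies within $o(1)$ of each node. Put $\gamma_j^*=\gamma_j$ for $j\in A$, and $\gamma_j^*=0$ otherwise. The maximum of $|f|$ over the points of $C$ near $x_j$ is $1-\gamma_j^*d^2/2+o(d^2)$. Therefore
$$f(x_j)q(x_j)=1-\rho_C-\gamma_j^*d^2/2+o(d^2)\qquad(0\le j\le r).$$
The second formula of (3) determines $1-\rho_C$. The first then gives, for $x$ not a node,
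$$\lim_{d\to0}\frac{|q(x)|}{d^2}=\frac{|\Omega(x)|}2\left|\sum_{j\in A}\lambda_j\gamma_j\Bigl(\xi-\frac1{x-x_j}\Bigr)\right|,\qquad\xi=\frac{\sum_i\lambda_i/(x-x_i)}{\sum_i\lambda_i}.\tag{19}$$

If $k=0$, let $x=\cos\theta$ be a zero of $T_r$ nearest to 0. The first formula of (3), applied to $T_r$, shows that $\xi=0$. For $0<j<r$ we have $|\Omega(x)|\lambda_j=r^{-1}\sin\theta$ and $\gamma_j=r^2$. With $A=\{j:x<x_j<1\}$, the limit (19) is at least $cn^2\log n$.

If $k\ge1$, take $x=1$. Here $\delta=h^2$ and $1-x_i\ge c(i+1)^2\delta$, so $|\Omega(1)|\asymp\prod\Delta_i$. By (9) and (18), $|\Omega(1)|\lambda_j\ge cn^{2k-2}$ whenever $x_j\le\frac34$.

Let $A$ consist of the $j$ with $\gamma_j>n^2/2$ for which $x_j$ lies in $[-\frac12,0]$ if $\xi\ge\frac32$, or in $[\frac12,\frac34]$ if $\xi<\frac32$. There are at least $cn$ such indices. For them $\xi-1/(1-x_j)$ has a fixed sign and modulus at least $\frac12$. So the limit (19) is at least $c\,n\cdot n^{2k-2}\cdot n^2=cn^{2k+1}$. ∎

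**Remark 2.** By Theorem 2, both estimates of Theorem 1 have the exact order at $K=1$ and at $K=2K_k$, for each fixed $k$. Since $k$ is arbitrary, neither estimate can be replaced by one with the factor $n^a\kappa^b$, $b<4$, however large the fixed exponent $a$ may be. As in [1], these statements concern all sets of a given mesh. We make no claim about the least number of points in a specially designed set.

**Remark 3.** No bound polynomial in $n$ holds under the Lipschitz hypothesis of Shisha's second theorem. The function $f(x)=\cos\{\pi r(1-x)/2\}$ has $p=0$, $\rho=1$ and Lipschitz constant $\pi r/2$. Its extreme points are equally spaced, so $\lambda_j/\lambda_0=\binom rj$, and the argument of (c) gives $S(f)\ge2^r-1$.

Formula (19) also applies. At $x=1-1/r$ we have $|\Omega(x)|\lambda_j\ge\binom rj/(2r^2)$. One of the indices $j=\lfloor r/2\rfloor$, $\lfloor r/2\rfloor+1$ satisfies $|\xi-1/(x-x_j)|\ge1/(4r)$. Taking $A=\{j\}$, we get $\|p-q\|\ge c\,2^nn^{-2}d^2$ for suitable sets of arbitrarily small mesh $d$.
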